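# On the Memory Threshold of Subsampling Strategies for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Last-block subsampling is known to be asymptotically optimal when the number $m_T$ of rewards stored per arm grows faster than $\log T$. We determine what happens with less memory, in one-parameter exponential families without atoms and with a unique best arm. For every nondecreasing memory $m_T=O((\log T)^2)$, we identify the regret up to logarithmic factors in terms of the Neyman–Pearson test between the two best arms. When $m_T\sim c\log T$, a sharp transition occurs at $c^\star=1/\mathrm{kl}(\mu_2,\mu_1)$. Above $c^\star$, the algorithm attains the Lai–Robbins bound if forced exploration is applied to the number of stored rewards. Below $c^\star$, its regret is $T^{\gamma+o(1)}$ for an explicit $\gamma$, equal to $(1-\sqrt{c/c^\star})^2$ for Gaussian arms. We then show that no other duel improves this exponent. The lower bound holds along a subsequence of horizons, for all policies with sublinear regret that let the most pulled arm lead, index the memory by its number of pulls, keep the challengers' buffers full, and see each challenger only through its buffer. Such policies may know the family and the leader's entire history.

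## 1. Introduction

Subsampling algorithms for the stochastic $K$-armed bandit replace confidence bounds by *duels*. The most pulled arm, called the leader, is compared with each challenger on samples of equal size. The idea originates in BESA (Baransi et al., 2014). Chan (2020) and Baudry et al. (2020) showed that it can attain the lower bound of Lai and Robbins (1985) in an exponential family that the learner does not know.

These algorithms keep raw rewards, so their storage matters. Baudry, Russac and Cappé (2021) proposed LB-SDA-LM, which keeps the latest $m_r$ rewards of each arm at round $r$. Their Theorem 2 gives asymptotic optimality when $m_r/\log r\to\infty$, and they suggest informally that a gap-dependent multiple of $\log T$ might suffice. To our knowledge this is still the best guarantee for the algorithm, and no converse is known.

Memory constraints have a long history in bandits. Robbins (1956) and Smith and Pyke (1965) studied rules that recall a fixed number of outcomes. Cover and Hellman (1970) expressed the best long-run performance of a finite automaton through extreme likelihood ratios. More recent work limits the number of words or bits (Liau et al., 2018; Huang et al., 2026), the recall of a full-information learner (Schneider and Vodrahalli, 2024), or the information available to an index (Gore and Kalyanakrishnan, 2026). None of these results gives the regret of duels played on a growing buffer.

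**Scope and contributions.** We work with atomless exponential families, a unique best arm, and nondecreasing memories of size $O((\log r)^2)$. Our first result gives the regret of LB-SDA-LM up to logarithmic factors for every such memory (Theorem 1). It implies that the condition $m_r/\log r\to\infty$ is necessary for optimality on all instances. Without it, some instances have a regret exponent arbitrarily close to 1.

On a given instance, the threshold is $\log T/\mathrm{kl}(\mu_2,\mu_1)$ stored rewards, which is the Lai–Robbins sample size of the second best arm. A larger multiple of $\log T$ gives asymptotic optimality, with forced exploration based on the buffer length (Theorem 2). A smaller multiple gives polynomial regret with an explicit exponent (Corollary 1).

Finally, this exponent is optimal in the class of duelling policies defined in Section 4, which allows any subsampler and any test statistic (Theorem 3). This is a limit on duels played with recent rewards. It does not apply to algorithms that keep running sums for the challengers.

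## 2. Preliminaries

**Bandit model.** The arms belong to a family $e^{\theta y-\Psi(\theta)}\nu_0(dy)$ with open natural parameter space, where $\nu_0$ has no atoms. Examples are the Gaussian, exponential and gamma families with one free parameter. We write $\mathrm{kl}(\mu,\mu')$ for the divergence between the members with means $\mu$ and $\mu'$.

The instance $\nu=(\nu_1,\dots,\nu_K)$ has means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $S(T)$ be the number of suboptimal pulls in the first $T$ steps. The regret $\mathcal R_T$ is within constant factors of $\mathbb E[S(T)]$.

Let $Y_{k,j}$ be the $j$-th reward of arm $k$, and let
$$\bar Y_k(j,b)=\frac1b\sum_{i=j-b+1}^{j}Y_{k,i}.$$
The distribution function $F_{k,b}$ of this block mean is continuous, and $F_{k,b}\ge F_{2,b}$ for $k\ge2$. Throughout, $(m_r)$ is a nondecreasing sequence of positive integers with $m_r=O((\log r)^2)$.

**The power function.** For $p\ge0$, define
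$$\psi_b(p)=\max\{\nu_2^{\otimes b}(A):\nu_1^{\otimes b}(A)\le p\}.$$
By the Neyman–Pearson lemma, the best set is a lower tail of the mean, so $F_{2,b}(y)=\psi_b(F_{1,b}(y))$. The function $\psi_b(p)$ is at least $p$ on $[0,1]$, nondecreasing in $b$ and $p$, and concave in $p$. In particular,
$$\psi_b(\lambda p)\le\lambda\,\psi_b(p)\qquad(\lambda\ge1).\tag{1}$$
Our results are expressed through
$$n(T)=\frac1{\psi_{m_T}(1/T)}\in[1,T],\qquad n^\star(T)=\max_{t\le T}n(t).$$
Thus $n(T)$ is the mean number of independent blocks that arm 2 needs to produce a block as low as the best arm produces once in $T$ trials.

## 3. LB-SDA-LM with an Arbitrary Memory

### 3.1 The Algorithm

Round 1 pulls every arm. At the start of round $r\ge2$, arm $k$ has been pulled $N_k(r)$ times. Its *buffer* holds its latest $b_k(r)$ rewards, with mean $Z_k(r)$. The leader $\ell(r)$ maximizes $N_k(r)$, with ties broken by the sum of the buffer.

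A challenger $k$ wins its duel if its last $b=\min(b_k(r),b_{\ell(r)}(r))$ rewards have a larger mean than the leader's last $b$ rewards. The round pulls all challengers that win or are *forced*. If there are none, it pulls the leader.

We cover three conventions for the buffers and their capacity $\kappa_r$.

- **Queue.** Here $\kappa_r=m_r$, and a pull adds one to $b_k$ if $b_k<\kappa_r$. This is Algorithm 3 of Baudry et al. (2021).
- **Window.** Here $\kappa_r=m_r$ and $b_k(r)=\min(N_k(r),\kappa_r)$. This is the form used in their analysis.
- **Leader's clock.** This is the window convention with $\kappa_r=m_{N_{\ell(r)}(r)}$.

Unless stated otherwise, we allow any forced exploration rule that surely makes $O((\log T)^2)$ forced pulls in $T$ rounds. This includes the original rule $N_k(r)\le\sqrt{\log r}$, as well as no forced exploration at all.

### 3.2 Regret Analysis

**Theorem 1 (Regret for every memory).** *There is a constant $C=C(K)$ such that LB-SDA-LM satisfies, for all large $T$,*
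$$\frac{n^\star(T)}{(\log T)^C}\le\mathcal R_T\le n^\star(T)\,(\log T)^C.$$

**Proof sketch.** Of two arms in a duel, the one with the lower block is not pulled. Their roles can therefore be exchanged only when a block mean sets a new record low, and records are rare. Between exchanges, one arm is pulled until it falls below the frozen block of the other. For an interval $J$ of rounds, we measure the longest such wait by
$$D_{u,v}(J)=\max_{r\in J}\frac{1}{F_{u,b_v(r)}(Z_v(r))},\qquad D(J)=D_{2,1}(J)=\max_{k\geq2}D_{k,1}(J).$$

**Lemma 1.** *There are $L(T)=(\log T)^{C_1(K)}$ and events $\mathcal G_T$ such that, for large $T$, $\mathbb P(\mathcal G_T)\ge1-T^{-3}$ and the following hold on $\mathcal G_T$.*

*(i) The leader changes at most $L(T)$ times in the first $T$ rounds.*

*(ii) For all arms $u\ne v$ and all intervals $J\subset[2,T]$, arm $u$ is pulled at most $L(T)D_{u,v}(J)$ times in the rounds of $J$ led by $u$ or $v$.*

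**Lemma 2.** *Let $r$ be large and $J_r=[\lceil r/(2K)\rceil,r]$. On $\mathcal G_r$, if $\ell(r)\ne1$ then $D(J_r)\ge r/(4K^2L(r))$.*

The upper bound follows by integrating $D$. The lower bound uses Lemma 1 with $(u,v)=(1,2)$: the best arm cannot be pulled often until arm 2 has produced a very low block. The complete proofs are in Appendix A.

### 3.3 The Memory Threshold

Let $c^\star=1/\mathrm{kl}(\mu_2,\mu_1)$. For $0<c<c^\star$, define $x<\mu_2$ and $\gamma(c)\in(0,1)$ by
$$c\,\mathrm{kl}(x,\mu_1)=1,\qquad\gamma(c)=c\,\mathrm{kl}(x,\mu_2).\tag{2}$$
This is a rescaled point on Hoeffding's (1965) trade-off curve between the two error exponents of a test.

**Corollary 1 (Below the threshold).** *Let $0<c<c^\star$. If $m_r/\log r\to c$, then $\mathcal R_T=T^{\gamma(c)+o(1)}$. If only $\liminf m_r/\log r\le c$, then $\limsup\log\mathcal R_T/\log T\ge\gamma(c)$.*

With $c$ and $\mu_1$ fixed, $c^\star\to\infty$ and $\gamma(c)\to1$ as $\mu_2\uparrow\mu_1$. The condition $m_r/\log r\to\infty$ therefore cannot be weakened if one wants even subpolynomial regret on all instances.

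**Theorem 2 (Above the threshold).** *Assume $\liminf m_r/\log r>c^\star$, and force a challenger when $b_k(r)\le\sqrt{\log r}$. Then, for every $k\ge2$,*
$$\mathbb E[N_k(T)]\le(1+o(1))\frac{\log T}{\mathrm{kl}(\mu_k,\mu_1)}.$$

Under the window convention, this forced exploration rule agrees with the original one for large $r$. Both results are proved in Appendix B. We do not settle asymptotic optimality at $c=c^\star$.

## 4. A Lower Bound for Duelling Policies

### 4.1 Duelling Policies

We now ask whether a better duel could make more of the same buffer. To allow randomization, an *observation* is a reward together with an independent uniform variable.

**Definition 1.** A *duelling policy with memory $(m_i)$* pulls every arm in round 1. In later rounds the leader is a most pulled arm, with ties broken by any function of past observations. Suppose that the leader has $i$ observations.

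- A challenger with fewer than $m_i$ observations wins automatically.
- For any other challenger, the outcome is a measurable function of the two labels, all $i$ observations of the leader, and the last $m_i$ observations of the challenger.

The round pulls all winning challengers, or the leader if there are none.

A duel may thus use a random subsample of the leader, its worst block, or a confidence bound tailored to the family. It may also vary with $i$. It is not replayed with fresh randomness until one of its two arms has been pulled.

Filling the buffers costs at most $Km_T$ pulls. LB-SDA-LM with the leader's clock and the forced exploration rule $N_k(r)<\kappa_r$ is a duelling policy, and Theorem 1 applies to it.

### 4.2 Optimality of the Last-Block Duel

Fix a mean $\mu'>\mu_1$. Let $\nu'$ be the instance in which arm 2 has mean $\mu'$ and the other arms are unchanged. Define $n'(T)$ like $n(T)$, with $\mu'$ in place of $\mu_1$.

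**Theorem 3 (Lower bound).** *If a duelling policy with memory $(m_i)$ has regret $o(T)$ on $\nu'$, then on $\nu$, almost surely,*
$$S(T)\ge\frac{n'(T)}{(\log T)^{13}}\quad\text{for infinitely many }T.$$

**Corollary 2.** *Let $m_i/\log i\to c\in(0,c^\star)$. Every duelling policy with memory $(m_i)$ whose regret is $o(T)$ on all instances with a unique best arm satisfies, on $\nu$,*
$$\limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}\ge\gamma(c).$$
*The version of LB-SDA-LM in Section 4.1 is such a policy and attains equality.*

**Proof sketch.** A change of measure on the whole trajectory only gives a logarithmic bound. We change the measure one buffer at a time instead.

Given the leader's observations, let $B_i$ be the set of buffers with which arm 2 loses when the leader has $i$ pulls. To keep the lead, arm 1 needs arm 2 to visit these sets in order. Say that $w_1,\dots,w_a$ *passes* $B_1,\dots,B_I$ if there are $j_1\le\dots\le j_I$ with $w_{j_i}\in B_i$ for all $i$. The next lemma compares passing under two distributions.

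**Lemma 3.** *Let $P,Q$ be probability measures on $\mathcal Y$, and let $B_1,\dots,B_I,G\subset\mathcal Y^m$ be measurable, with $P^{\otimes m}\le\Lambda Q^{\otimes m}$ on $G$. Let $H$ be the expected number of independent $Q^{\otimes m}$-blocks needed to pass $B_1,\dots,B_I$. Let $W_j=(y_{j-m+1},\dots,y_j)$, where the $y_j$ are i.i.d. with law $P$. Then, for $a\ge1$,*
$$\mathbb P(W_1,\dots,W_a\text{ passes})\le aP^{\otimes m}(G^c)+500\,m^2\lceil\log_2 8a\rceil^3\,\frac{a\Lambda}{H}.$$

If few pulls of arm 2 suffice on $\nu$, the lemma shows that $H$ is small. On $\nu'$, arm 2 then meets losing buffers so often that it may never take the lead. The complete proofs are in Appendix C.

## 5. Examples

**Gaussian arms.** With unit variance and $\Delta=\mu_1-\mu_2$, we have $\psi_b(p)=\Phi(\Phi^{-1}(p)+\Delta\sqrt b)$ and $c^\star=2/\Delta^2$. The usual Gaussian tail estimates give
$$\log n(T)=\Big(\sqrt{\log T}-\Delta\sqrt{m_T/2}\Big)_+^2+O(\log\log T).$$
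Theorems 1 and 2 then yield the following regimes.

| Memory $m_r$ | Regret of LB-SDA-LM |
|---|---|
| constant $m$ | $Te^{-\Delta\sqrt{2m\log T}}$, up to logarithmic factors |
| $\lceil c\log r\rceil$ with $c\le c^\star$ | $T^{(1-\sqrt{c/c^\star})^2}$, up to logarithmic factors |
| $\lceil c\log r\rceil$ with $c>c^\star$ | asymptotically optimal, with the rule of Theorem 2 |

For example, a quarter of the threshold memory gives regret $T^{1/4+o(1)}$. Even one stored reward per arm gives sublinear regret.

**Exponential arms.** Here $d\nu_2/d\nu_1\le\mu_1/\mu_2$, so $n(T)\ge T(\mu_2/\mu_1)^{m_T}$. With constant memory, the regret is linear up to logarithmic factors.

## References

- Baransi, A., Maillard, O.-A., and Mannor, S. Sub-sampling for multi-armed bandits. *ECML-PKDD*, 2014.
- Baudry, D., Kaufmann, E., and Maillard, O.-A. Sub-sampling for efficient non-parametric bandit exploration. *NeurIPS*, 2020.
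- Baudry, D., Russac, Y., and Cappé, O. On limited-memory subsampling strategies for bandits. *ICML*, 2021. arXiv:2106.10935.
- Chan, H. P. The multi-armed bandit problem: An efficient nonparametric solution. *Annals of Statistics*, 48(1), 2020.
- Cover, T. M. and Hellman, M. E. The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory*, 16(2), 1970.
- Gore, A. and Kalyanakrishnan, S. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.
- Hammersley, J. M. A few seedlings of research. *Sixth Berkeley Symposium*, 1972.
- Hoeffding, W. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36, 1965.
- Huang, R., Lyu, Z., Zhu, X., and Huang, Z. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
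- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.
- Liau, D., Price, E., Song, Z., and Yang, G. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.
- Rényi, A. Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont-Ferrand*, 8, 1962.
- Robbins, H. A sequential decision problem with a finite memory. *PNAS*, 42, 1956.
- Schneider, J. and Vodrahalli, K. Online learning with bounded recall. *ICML*, 2024.
- Smith, C. V. and Pyke, R. The Robbins–Isbell two-armed-bandit problem with finite memory. *Annals of Mathematical Statistics*, 36(5), 1965.

## Organization of the Appendix

Appendix A proves Theorem 1. Appendix B treats the two sides of the threshold. Appendix C proves the lower bound for duelling policies.

## A. Analysis of LB-SDA-LM

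All three conventions have the following properties.

- **(P1)** The quantities $b_k(r)\le\kappa_r\le m_r$ are nondecreasing in $r$. Pulling an arm with $b_k(r)<\kappa_r$ lengthens its buffer.
- **(P2)** We have $b_k(r)\ge\min(h,m_h)$, where $h=\lceil N_k(r)/2\rceil$.
- **(P3)** We have $r/K\le N_{\ell(r)}(r)\le r-1$.

For the queue, (P2) holds because the pulls numbered $h,\dots,N_k(r)$ are at least $h$ in number and occur with capacity at least $m_h$. The other cases are immediate. Ties between block means of different arms have probability zero and are ignored.

### A.1 The Event $\mathcal G_T$

Let $\rho=12m_T\log T$. We define $\mathcal G_T$ as the event in the following lemma.

**Lemma 4.** *For large $T$, with probability at least $1-T^{-3}$, the following hold for all $k$ and all $b\le m_T$.*

*(a) For each $j_0\ge b$, the sequence $(\bar Y_k(j,b))_{j_0\le j\le T}$ has at most $\rho$ record lows.*

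*(b) For each real $y$, a run of consecutive indices $j\le T$ with $\bar Y_k(j,b)\ge y$ has length at most $\rho/F_{k,b}(y)$.*

*Proof.* (a) A record is also a record within its residue class modulo $b$, where the blocks are i.i.d. and atomless. In such a sequence, the record indicators are independent with means $1,1/2,1/3,\dots$ (Rényi, 1962). Their sum $R$ therefore satisfies $\mathbb E[2^R]\le T+1$. Hence $\mathbb P(R>12\log T)\le(T+1)T^{-8}$. Take a union bound over $k$, $b$ and the first index of the class.

(b) For each dyadic $p\in[1/(2T),1]$, let $q=\lceil6\log T/p\rceil$. The probability that $q$ given disjoint blocks all satisfy $F_{k,b}(\bar Y)\ge p$ is $(1-p)^q\le T^{-6}$. A union bound over $k$, $b$, $p$ and the starting index excludes all such runs longer than $(q-1)b\le6b\log T/p$.

If $F_{k,b}(y)\ge1/T$, choose $p\in(F_{k,b}(y)/2,F_{k,b}(y)]$. Otherwise the claim is trivial. ∎

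### A.2 Proof of Lemma 1

We work on $\mathcal G_T$. Call round $r$ *exceptional* if $r=1$, if it contains a forced pull, or if $(\kappa,b_1,\dots,b_K)$ changes between $r$ and $r+1$. There are $O((\log T)^2)$ exceptional rounds up to $T$.

A *piece* is a maximal interval of non-exceptional rounds. A *reign* is a maximal subinterval of a piece with a fixed leader. Two facts hold within a piece.

- Every pulled arm has a full buffer, by (P1).
- An arm can become leader only just after being pulled. Indeed, an unpulled challenger keeps its count and stored sum, while the leader either keeps both or gains a pull.

**A record argument.** Fix $b\le m_T$, a set $\mathcal S$ of arms with at least $b$ rewards, and an interval of rounds. Call *bottom* the arm of $\mathcal S$ with the smallest $\bar Y_k(N_k(r),b)$.

Suppose that the current bottom is never pulled. Then the minimum of these means is nonincreasing. The bottom changes only when another arm falls below this minimum, which is a record low for that arm since the start of the interval. By Lemma 4(a), the interval splits into at most $|\mathcal S|\rho+1$ parts, each with a fixed bottom.

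**Proof of (i).** After the first reign of a piece, every leader has been pulled in that piece, so it has a full buffer. Consider a subinterval of a piece whose leaders lie in a set $\mathcal S$ of $s$ arms with full buffers. We bound the number of reigns that it meets by a quantity $f(s)$, with $f(1)=1$.

For $s\ge2$, take $b=\kappa$. The bottom of $\mathcal S$ is not pulled: as a challenger it loses, and as leader it is beaten by another arm of $\mathcal S$. The record argument gives at most $s\rho+1$ parts. In each part the bottom cannot acquire the lead, so after the first reign the leaders lie in a set of $s-1$ arms. We may thus take
$$f(s)=(s\rho+1)(1+f(s-1)).$$
Consequently, the total number of reigns and exceptional rounds is at most some $L_0=O((\log T)^2\rho^{K-1})$. This also bounds the number of leader changes.

**Proof of (ii).** Intersect $J$ with a reign of $u$ or $v$, and suppose that $u$ is pulled there. Then $b_u=\kappa\ge b_v$, so the duel between $u$ and $v$ uses $b=b_v$. The bottom of $\{u,v\}$ is never pulled, which gives at most $2\rho+1$ parts.

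In a part where $u$ is pulled, $v$ is the bottom and $Z_v$ is constant. The pulls of $u$ are made from consecutive counts $j$ with $\bar Y_u(j,b)\ge Z_v$. By Lemma 4(b), there are at most $\rho D_{u,v}(J)$ of them.

Each exceptional round adds at most $1\le D_{u,v}(J)$ pull. The total is at most $L_0(2\rho+1)\rho\,D_{u,v}(J)$. Since $\rho=O((\log T)^3)$, a suitable $C_1(K)$ gives both claims. ∎

### A.3 Proof of Lemma 2

Let $M=L(r)D(J_r)$. By (P3), the largest count increases by at least $r/(2K)$ between the starts of the first and last rounds of $J_r$. It increases by at most one per round, and only when the leader is pulled or changes.

By Lemma 1, there are at most $M$ leader changes, and suboptimal leaders are pulled at most $(K-1)M$ times.

Since $\ell(r)\ne1$, each maximal subinterval of $J_r$ led by arm 1 ends with another arm catching up. That arm is pulled at least as often as arm 1 in the subinterval. By Lemma 1(ii), arm 1 is therefore pulled as leader at most $(K-1)M$ times.

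Adding these bounds gives $r/(2K)\le2KM$. ∎

### A.4 Proof of Theorem 1

Write $L=L(T)$.

**Upper bound.** The variable $U_{j,b}=F_{1,b}(\bar Y_1(j,b))$ is uniform, and $F_{2,b}(\bar Y_1(j,b))=\psi_b(U_{j,b})$. Let $(j,b)=(N_1(r),b_1(r))$ for some $r\le T$, and let $h=\lceil j/2\rceil$.

If $m_h\le h$, then (P2) gives $b\ge m_h$, so $1/\psi_b(1/h)\le n(h)$. Otherwise $1/\psi_b(1/h)\le h<m_T$. In both cases, (1) gives
$$\frac1{\psi_b(U_{j,b})}\le m_T\,n^\star(T)\max\Big(1,\frac1{hU_{j,b}}\Big).$$
Moreover,
$$\mathbb E\Big[\min\Big(T,\frac1{hU_{j,b}}\Big)\Big]=\frac{1+\log(hT)}{h}\le\frac{2(1+2\log T)}j.$$
Summing over $j\le T$ and $b\le m_T$, we obtain
$$\mathbb E\big[\min(T,D([2,T]))\big]=O\big(m_T^2(\log T)^2\,n^\star(T)\big).\tag{3}$$

By Lemma 1, the expected number of suboptimal pulls in rounds $2,\dots,T$ led by arm 1 is at most $KL$ times the left side of (3), plus $O(1)$. Each other round contributes at most $K$ pulls. By Lemma 2 and Markov's inequality, for large $r$,
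$$\mathbb P(\ell(r)\ne1)\le r^{-3}+\frac{4K^2L(r)}r\,\mathbb E[\min(r,D(J_r))].$$
Apply (3) at horizon $r$ and sum over $r\le T$. Since $T$ steps span at most $T$ rounds, the upper bound follows.

**Lower bound.** Let $a=\lfloor n(T)/(16KLm_T)\rfloor$, so that $a\le T/(16K)$. Suppose that $S(T)\le a$.

The first $\lfloor T/K\rfloor$ rounds are completed within $T$ steps. Arm 1 is pulled in all but at most $a$ of them, and it leads once its count exceeds $a$. For large $T$, it is therefore pulled as leader at least $T/(2K)$ times in these rounds.

On $\mathcal G_T$, Lemma 1(ii) with $(u,v)=(1,2)$ then yields $j\le a$ and $b\le m_T$ such that
$$F_{1,b}(\bar Y_2(j,b))\le 2KL/T.$$
For a fixed pair $(j,b)$, this event has probability $\psi_b(2KL/T)\le2KL/n(T)$, by (1) and monotonicity in $b$. A union bound gives
$$\mathbb P(S(T)\le a)\le\frac{2KL\,a\,m_T}{n(T)}+T^{-3}\le\frac14.$$
Thus $\mathbb E[S(T)]\ge\frac34\,n(T)/(16KLm_T)$ for large $T$. The regret is nondecreasing, so we may replace $n(T)$ by $n^\star(T)$ after increasing the power of the logarithm. ∎

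## B. The Memory Threshold

### B.1 Proof of Corollary 1

The function $\mathrm{kl}(\cdot,\mu_1)$ is the Cramér transform of $\nu_1$. It is continuous and strictly decreasing below $\mu_1$. Since the parameter space is open and there are no atoms, it tends to infinity at the lower end of the range of means. Hence $x$ in (2) exists and is unique. Also, $0<\mathrm{kl}(x,\mu_2)<\mathrm{kl}(x,\mu_1)$.

By Cramér's theorem, $b^{-1}\log F_{k,b}(y)\to-\mathrm{kl}(y,\mu_k)$ for every mean $y<\mu_k$. Suppose $m_T\sim c\log T$, and take means $x_-<x<x_+<\mu_2$. For large $T$,
$$F_{1,m_T}(x_-)\le1/T\le F_{1,m_T}(x_+),$$
and therefore
$$F_{2,m_T}(x_-)\le1/n(T)\le F_{2,m_T}(x_+).$$
Letting $x_\pm\to x$ gives $n(T)=T^{\gamma(c)+o(1)}$, and Theorem 1 proves the first claim.

For the second, use a subsequence with $m_T\le(c+o(1))\log T$ and the monotonicity of $\psi_b$ in $b$. ∎

### B.2 Proof of Theorem 2

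Let $d=\mathrm{kl}(\mu_2,\mu_1)$ and fix $c$ with $1/d<c<\liminf m_r/\log r$.

**Buffer lengths.** For large $r$, we have $\kappa_r>\sqrt{\log r}$, so each forced pull lengthens a buffer. There are thus $O(\sqrt{\log T})$ forced pulls, and Theorem 1 applies. For a constant $C_0$ and all large $r$,
$$N_k(r)\le C_0e^{b_k(r)/c},\qquad b_k(r)\ge\tfrac12\sqrt{\log r}.\tag{4}$$
The first inequality follows from (P2). For the second, consider a round $t\in[\sqrt r,r)$ with $b_k(t)<\frac12\sqrt{\log r}$. By (P2) and (P3), arm $k$ is not the leader. It is therefore forced, and its buffer grows.

**Low blocks of the best arm.** We use the lower-tail comparison of Chan (2020): on blocks with mean at most $\mu_2$,
$$d\nu_1^{\otimes b}/d\nu_2^{\otimes b}\le e^{-bd}.$$
Also, $F_{2,b}(\mu_2)\ge1/3$ for large $b$, by the central limit theorem. For large $r$ we get $F_{1,m_r}(\mu_2)\le e^{-m_rd}\le1/r$, so $n(r)\le3$. By Theorem 1, the expected number of suboptimal pulls in $t$ rounds is $O((\log t)^C)$.

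For large $b$ and $V=1/F_{2,b}(\bar Y_1(j,b))$, the event $V>3$ implies $\bar Y_1(j,b)\le\mu_2$. The same comparison gives
$$\mathbb E[\min(r_1,V)\mathbf 1\{V>3\}]\le e^{-bd}(1+\log r_1).$$
Sum this over the pairs $(j,b)$ allowed by (4). For $J=[r_0,r_1]$ with $r_0$ large, and $\eta=(d-1/c)/2$, we obtain
$$\mathbb E\big[\min(r_1,D(J))\,\mathbf 1\{D(J)>3\}\big]=O\big(e^{-\eta\sqrt{\log r_0}}\log r_1\big).\tag{5}$$
By Lemma 2, (5) and Markov's inequality,
$$\mathbb P(\ell(r)\ne1)\le r^{-3}+O\Big(\frac{L(r)\log r}{r}\,e^{-\eta\sqrt{\log(r/2K)}}\Big).$$
This is summable, so rounds with a suboptimal leader contribute $O(1)$ pulls in expectation.

**Rounds led by the best arm.** Let $L=L(T)$ and $T_0=\lceil\exp((\log T)^{1/(2C)})\rceil$. Rounds before $T_0$ contribute $O(\sqrt{\log T})$ pulls in expectation.

Let $X$ count the pulls of $k$ in the rounds of $J=[T_0,T]$ led by arm 1. Put $b_0=\frac12\sqrt{\log T_0}$. For every $\alpha>0$, the quantity $e^{-\alpha b_0}$ decays faster than any power of $\log T$. By Lemma 1 and (5), the event $\mathcal G_T^c\cup\{D(J)>3\}$ contributes $o(1)$ to $\mathbb E[X]$. Outside this event, $X\le3L$.

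Fix $\varepsilon>0$ and $\xi\in(\mu_k,\mu_1)$ with $\mathrm{kl}(\xi,\mu_1)>1/c$. Let $n_0=(1+\varepsilon)\log T/\mathrm{kl}(\xi,\mu_1)$. Let $\mathcal E$ be the event that all of the following hold.

1. $\bar Y_1(j,b)>\xi$ whenever $b\ge b_0$ and $b\le j\le C_0e^{b/c}$.
2. $\bar Y_1(j,b)>\xi$ whenever $n_0\le b\le j\le T$.
3. $N_k(T)\le L(\log T)^C$.
4. $\bar Y_k(j,b)<\xi$ whenever $b_0\le b\le j\le L(\log T)^C$.

Chernoff's bound for items 1, 2 and 4, and Markov's inequality for item 3, give $\mathbb P(\mathcal E^c)=O(1/L)$.

On $\mathcal E$, consider a duel between $k$ and leader 1 in $J$. Its length $b$ is at least $b_0$, so the challenger's mean is below $\xi$. The leader's mean is above $\xi$ if $b=b_1(r)$ or $b\ge n_0$.

A win for $k$ therefore requires $b_k(r)<b_1(r)\le\kappa_r$ and $b_k(r)<n_0$. Each win lengthens its buffer, so there are at most $n_0$ wins. Adding the forced pulls,
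$$\mathbb E[X]\le n_0+O(\sqrt{\log T})+3L\,\mathbb P(\mathcal E^c)+o(1)=n_0+o(\log T).$$
Letting $\varepsilon\downarrow0$ and $\xi\downarrow\mu_k$ concludes the proof. ∎

## C. Proof of the Lower Bound

### C.1 Proof of Lemma 3

If $H=\infty$, some $B_i$ is $Q^{\otimes m}$-null. Then $B_i\cap G$ is $P^{\otimes m}$-null and the claim follows. Assume now that $H<\infty$.

**A potential.** Put $B_{I+1}=\emptyset$ and $g_w(i)=\min\{i'\ge i:w\notin B_{i'}\}$. Each map $g_w$ is nondecreasing. A sequence passes if and only if $g_{w_a}\circ\dots\circ g_{w_1}(1)=I+1$.

Let $H-\varphi(i)$ be the expected number of independent $Q^{\otimes m}$-blocks needed to move from $i$ to $I+1$. Then $\varphi$ is nondecreasing, $\varphi(1)=0$ and $\varphi(I+1)=H$. Conditioning on the first block gives
$$\mathbb E_{w\sim Q^{\otimes m}}\big[\varphi(g_w(i))-\varphi(i)\big]=1\qquad(i\le I).$$

For $[z,z+\lambda]\subset[0,H]$ with $\lambda>0$, let $i_z$ be the largest $i$ with $\varphi(i)\le z$. Say that $w$ *covers* this interval if $\varphi(g_w(i_z))\ge z+\lambda$. By Markov's inequality, this has $Q^{\otimes m}$-probability at most $1/\lambda$. Hence
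$$P^{\otimes m}(w\in G,\ w\text{ covers }[z,z+\lambda])\le\Lambda/\lambda.\tag{6}$$

**Reduction to dyadic cells.** Suppose that $W_1,\dots,W_a$ passes and that all these windows lie in $G$. The second condition fails with probability at most $aP^{\otimes m}(G^c)$.

The successive values of $\varphi$ cut $[0,H]$ into $a$ consecutive intervals, possibly degenerate. By monotonicity of $g_w$, the window $W_j$ covers every nondegenerate subinterval of the $j$-th interval.

The intervals longer than $H/(2a)$ have total length at least $H/2$. Each contains a dyadic cell of $[0,H]$ with more than a quarter of its length. Such a cell has length $H2^{-s}$, where $1\le s\le\sigma:=\lceil\log_2 8a\rceil$. The chosen cells have total length at least $H/8$.

Classify the cells by $s$ and by $j$ modulo $m$. For some $s$, one class contains at least $q_s=\lceil2^s/(8m\sigma)\rceil$ cells. The corresponding windows are disjoint, and they cover their cells in increasing order.

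**Counting.** We use the first-moment bound for increasing chains, as in Hammersley (1972). Once the $q_s$ indices and the $q_s$ cells are chosen, their matching is determined. Disjoint windows are independent, so by (6) the probability at scale $s$ is at most
$$\binom a{q_s}\binom{2^s}{q_s}\Big(\frac{\Lambda2^s}H\Big)^{q_s}\le\Big(\frac{e^2a\Lambda4^s}{Hq_s^2}\Big)^{q_s}\le\Big(\frac{500\,m^2\sigma^2a\Lambda}H\Big)^{q_s}.$$
If the last base exceeds 1, the lemma is trivial. Otherwise, use $q_s\ge1$ and sum over the $\sigma$ scales. ∎

### C.2 Proof of Theorem 3

Suppose that, on $\nu$, the event
$$\mathcal E=\{S(T)<n'(T)/(\log T)^{13}\text{ for all large }T\}$$
has positive probability. Since $n'(T)\le T$, we have $S(T)=o(T)$ on $\mathcal E$. Let $P$ and $Q$ be the laws of an observation of arm 2 under $\nu$ and $\nu'$, respectively.

**Step 1: the losing sets are easy to pass under $Q$.** Condition on the entire observation sequence of arm 1. For large $s$, set
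$$m=m_{2^s},\qquad I_s=\{i:2^{s-2}\le i<2^{s-1}\},\qquad a_s=\Big\lfloor\frac{n'(2^s)}{(s\log2)^{13}}\Big\rfloor.$$
For $i\in I_s$, let $B_i$ consist of the blocks of $m$ observations whose last $m_i$ entries make arm 2 lose against leader 1 at count $i$. Let $H_s$ be the quantity $H$ of Lemma 3 for $(B_i)_{i\in I_s}$. It depends only on arm 1's observations.

Extend arm 2's sequence to nonpositive indices with independent copies, and let $W_j$ be its windows of length $m$. On $\mathcal E$ and for large $s$, arm 1 is pulled as leader from every count $i\in I_s$ within the first $2^s$ steps. At that moment arm 2 loses, with a count between $m_i$ and $a_s$. Thus $W_1,\dots,W_{a_s}$ passes $(B_i)_{i\in I_s}$.

Let $G^c$ be the lower tail of the block mean that has $Q^{\otimes m}$-probability $2^{-s}$. Then $P^{\otimes m}(G^c)=1/n'(2^s)$. The ratio $dP^{\otimes m}/dQ^{\otimes m}$ decreases with the block mean. On $G$ it is therefore at most its $Q^{\otimes m}$-average over $G^c$, which is
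$$\Lambda=2^s/n'(2^s).$$
Recall that $m=O(s^2)$ and $a_s\le2^s$. Whenever $H_s>2^s/(ms^2)$, Lemma 3 bounds the conditional probability of passing by
$$O(s^{-13})+O(m^3s^5s^{-13})=O(s^{-2}).$$
(If $a_s=0$, passing is impossible.) By the Borel–Cantelli lemma, almost surely on $\mathcal E$,
$$m_{2^s}H_s\le2^s/s^2\quad\text{for all large }s.\tag{7}$$

We can therefore fix a deterministic $s_0\ge33$, with $i_0=2^{s_0-2}$, and an event $\mathcal E_0\subset\mathcal E$ of positive probability on which:

- inequality (7) holds for all $s\ge s_0$;
- arm 1 is pulled infinitely often;
- once $N_1\ge i_0$, every other arm always has at most $N_1/4$ pulls.

**Step 2: a second run.** Replace the observations of arm 2 with index greater than $i_0/4$ by fresh $Q$-observations. Keep all other observations, and run the policy again. On $\mathcal E_0$, the two runs agree until the start of the first round with $N_1=i_0$.

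Read the fresh observations in consecutive disjoint blocks. For $s=s_0,s_0+1,\dots$, use blocks of length $m_{2^s}$ until $(B_i)_{i\in I_s}$ has been passed. Given the original observations, and on $\mathcal E_0$, stage $s$ uses at most $2^s/s^2$ observations in expectation, by (7).

By Markov's inequality, with conditional probability at least
$$1-\sum_{s\ge33}16/s^2\ge1/2,$$
every stage $s$ uses at most $2^{s-4}$ observations. In that case there are nondecreasing counts $(h_i)_{i\ge i_0}$ such that arm 2, at count $h_i\ge m_i$, loses against leader 1 at count $i$. For $i\in I_s$, they satisfy
$$i_0/4<h_i\le i_0/4+2^{s-3}\le3i/4.$$

**Step 3: arm 1 keeps the lead.** We show by induction on $i\ge i_0$ that, in the second run, arm 1 reaches count $i$ with $N_2\le h_i$ and with the other counts as in the first run. The case $i=i_0$ holds by Step 2.

While arm 1 leads with count $i$, arm 2 cannot move past $h_i$, where it loses. Each arm $k\ge3$ is pulled until its first loss. Its duels do not involve arm 2, so it stops at the same count as in the first run, which is at most $i/4$. (Gore and Kalyanakrishnan, 2026, use a similar pathwise comparison for index policies.)

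Arm 1 therefore remains the strict leader, and it is pulled after finitely many rounds. Since $h_{i+1}\ge h_i$, the induction is complete.

With positive probability, the second run thus has $N_2\le3N_1/4$ from some time on. The law of its observations differs from their law under $\nu'$ in finitely many coordinates, so the two laws are equivalent. The same event then has positive probability under $\nu'$, where arm 2 is the unique best arm. The regret on $\nu'$ is therefore linear, a contradiction. ∎

### C.3 Proof of Corollary 2

For $\mu'$ close to $\mu_1$, Appendix B.1 gives $n'(T)=T^{\gamma'+o(1)}$. Here $\gamma'$ is defined by (2) with $\mu'$ in place of $\mu_1$, and $\gamma'\to\gamma(c)$ as $\mu'\downarrow\mu_1$.

Suppose that $\mathcal R_T=O(T^\alpha)$ with $0\le\alpha<\gamma(c)$. Choose $\mu'$ and $\beta$ with $\alpha<\beta<\gamma'$. Markov's inequality at dyadic times and the Borel–Cantelli lemma give $S(T)=O(T^\beta)$ almost surely. This contradicts Theorem 3.

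The version of LB-SDA-LM in Section 4.1 has exponent $\gamma(c)$ on $\nu$, by Corollary 1. On any instance with a unique best arm, choose $0<c'<c$ below that instance's threshold. Monotonicity of $\psi_b$ and Theorem 1 bound its regret by $T^{\gamma(c')+o(1)}=o(T)$. ∎
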